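# A Sharp Bandwidth Threshold for Minimaxity of Kolmogorov's Unbiased Estimator in the Gaussian Shift Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,\dots,x_n$ be independent $\mathcal N(\theta,\Sigma)$ vectors in $\mathbb R^d$, and let $f$ be a bounded function whose Fourier transform is supported in the ball of radius $R$. Inverting the heat flow gives Kolmogorov's unbiased estimator of $f(\theta)$. We ask when a biased estimator can do better. For $\Sigma=I_d$ and $d\to\infty$, the answer changes sharply at
$$R\sqrt{d/n}=\frac{\log d}{2\log\log d}.$$
Below this threshold, the unbiased estimator is asymptotically minimax, with exact constant, for every such $f$. Above it, there are functions whose minimax risk is a vanishing fraction of the maximal risk of the unbiased estimator. The positive result holds for arbitrary covariances and symmetric convex frequency domains, and it survives when $\Sigma$ is unknown. It rests on a local asymptotic minimax theorem that remains valid when $d/n$ does not tend to zero. There $\theta$ cannot be estimated consistently, and the full Bhattacharyya series replaces the Cramér–Rao bound.

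## 1 Introduction

Let
$$x_j=\theta+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where $\theta\in\mathbb R^d$ is unknown and the $\varepsilon_j$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ positive definite. We wish to estimate $f(\theta)$ for a known bounded function $f$ whose spectrum lies in a compact set $\Omega$. Following Kolmogorov [12], Zhou and Li [21] multiply the Fourier transform of $f$ by $e^{\langle\Sigma\zeta,\zeta\rangle/2n}$ and evaluate the resulting function $g$ at the sample mean $\bar x$. This estimator is exactly unbiased, whatever the values of $d$ and $n$. Its maximal risk and the minimax risk are
$$V_f^*=\sup_\theta \operatorname{Var}_\theta g(\bar x),\qquad \mathcal R(f)=\inf_T\sup_\theta\mathbb E_\theta(T-f(\theta))^2 .$$
Our question is how large $\Omega$ can be before insisting on unbiasedness has a price, that is, before $\mathcal R(f)/V_f^*$ stays away from 1 for some $f$.

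The efficiency theory for general smooth functions of a Gaussian mean goes back to [9]. Koltchinskii and Zhilova [14] proved efficiency when the effective rank is $n^\alpha$, $\alpha<1$, and the smoothness exceeds $1/(1-\alpha)$. The results of [21] concern the same regime. Extensions to other models appear in [13, 22]. Chang and Kuchibhotla [5] reach effective dimension $o(n/\log^2n)$ for analytic functions. In all these works the estimator is asymptotically linear, and efficiency means attaining the Cramér–Rao bound. When $d$ is comparable with $n$ or larger, precise results are available for functions with special structure, such as quadratic functions [7] and additive functions [4]. See [20] for recent work on additive functionals in regression. We know of no efficiency theorem in this regime for functions without such structure.

We prove such a theorem and find the exact range in which it holds. In the standard model it reads as follows. Let $\Sigma=I_d$, let $\Omega$ be the ball of radius $R$, and put $\lambda=R\sqrt{d/n}$. Then, as $d\to\infty$,
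$$\inf_f\frac{\mathcal R(f)}{V_f^*}\longrightarrow
\begin{cases}1,&\text{if }\ \limsup \lambda\log\log d/\log d<1/2,\\[2pt] 0,&\text{if }\ \liminf \lambda\log\log d/\log d>1/2,\end{cases}\tag{1.2}$$
where the infimum is over nonconstant bounded $f$ with spectrum in $\Omega$. For fixed $R$, the transition occurs at $d\sim n(\log n)^2/(2R\log\log n)^2$.

In Sections 3 and 4 we record the variance of $g(\bar x)$ and its asymptotic normality. These facts follow quickly from known tools. Unless $\lambda\to0$, the variance can be much larger than the Cramér–Rao bound.

In Section 5 we show that this larger variance is nevertheless optimal, both locally and globally. This gives the first line of (1.2). The proof uses mixtures over composite hypotheses, as in [4, 10, 15]. The new step is to construct, for an arbitrary $f$, priors whose mixtures form a locally asymptotically normal family with the unbiased estimator itself as score.

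In Section 6 we prove the second line of (1.2) by exhibiting a function for which a thresholded estimator is far better. Section 7 treats unknown $\Sigma$. All proofs are in Section 9.

## 2 Preliminaries and Notations

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm of a real or complex vector and for the Hilbert–Schmidt norm of a tensor. The product $u\cdot v=\sum u_iv_i$ is bilinear. The tensor of $k$-th derivatives of $f$ is $D^kf$, and $\|f\|_\infty=\sup_{\mathbb R^d}|f|$. The vector $Z$ has the standard Gaussian law $\gamma$ on $\mathbb R^d$, and $\bar\varepsilon\sim\mathcal N(0,\Sigma/n)$. Limits are taken along sequences of problems in which $n,d,\Sigma,\Omega,f$ and $\theta$ may all vary.

### 2.2 Band-Limited Functions

Let $\Omega\subset\mathbb R^d$ be compact, convex and symmetric, with nonempty interior. Put $\|z\|_\Omega=\sup_{\zeta\in\Omega}|\zeta\cdot z|$ for $z\in\mathbb C^d$. Let $\mathcal B(\Omega)$ be the space of bounded continuous real functions whose distributional Fourier transform is supported in $\Omega$.

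We use the following consequences of the Paley–Wiener–Schwartz theorem [8, Theorem 7.3.1] and of the Phragmén–Lindelöf and Bernstein inequalities [2, Chapters 6 and 11].

**Theorem 2.1.** *Every $h\in\mathcal B(\Omega)$ is entire, and for real $x,y,u$,*
$$|h(x+iy)|\le e^{\|y\|_\Omega}\|h\|_\infty,\qquad \|\partial_uh\|_\infty\le\|u\|_\Omega\|h\|_\infty.\tag{2.1}$$
*A product of two functions in $\mathcal B(\Omega)$ lies in $\mathcal B(2\Omega)$. An entire function that is bounded on $\mathbb R^d$ and satisfies $|h(z)|\le C(1+|z|)^Ce^{R|z|}$ has spectrum in the ball of radius $R$.*

Testing against unit vectors shows that (2.1) also holds for vector-valued $h$.

We describe the size of the problem by
$$\lambda^2=\mathbb E\|\bar\varepsilon\|_\Omega^2,\qquad \omega^2=\sup_{\zeta\in\Omega}\frac{\langle\Sigma\zeta,\zeta\rangle}{n},\qquad \mathbf r=\frac{\lambda^2}{\omega^2}.$$
These are the strong variance, weak variance and effective rank of [14] for the norm $\|\cdot\|_\Omega$. For the ball of radius $R$,
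$$\lambda=R\sqrt{\operatorname{tr}(\Sigma)/n},\qquad \mathbf r=\operatorname{tr}(\Sigma)/\|\Sigma\|_{op}.$$
For $\Sigma=I_d$ and the cube $[-R,R]^d$, which is the domain used in the simulations of [21], we have $\lambda\sim Rd\sqrt{2/(\pi n)}$ and $\mathbf r\sim 2d/\pi$.

## 3 The Unbiased Estimator and Its Variance

For $f\in\mathcal B(\Omega)$, define
$$g(x)=\mathbb E f(x+i\bar\varepsilon).\tag{3.1}$$
This is Stefanski's [17] representation of the Fourier multiplier $e^{\langle\Sigma\zeta,\zeta\rangle/2n}$. Put $V_f(\theta)=\operatorname{Var}_\theta g(\bar x)$. Let $\sigma_f^2(\theta)=\langle\Sigma\nabla f(\theta),\nabla f(\theta)\rangle/n$ be the Cramér–Rao bound, and let $\sigma_*=\sup_\theta\sigma_f(\theta)$. The unbiasedness and the series in the next statement are classical.

**Theorem 3.1.** *The function $g$ belongs to $\mathcal B(\Omega)$, and $g(\bar x)$ is the unique unbiased estimator of $f(\theta)$ based on $\bar x$. Its variance is*
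$$V_f(\theta)=\sum_{k\ge1}\frac{\big|(\Sigma^{1/2})^{\otimes k}D^kf(\theta)\big|^2}{k!\,n^k}.\tag{3.2}$$
*Moreover, $V_f\in\mathcal B(2\Omega)$, and*
$$\sigma_*^2\le V_f^*\le e^{2\lambda+\omega^2}\sigma_*^2,\qquad \sigma_*\le\omega\|f\|_\infty.\tag{3.3}$$

**Remark 1.** The first term of (3.2) is $\sigma_f^2(\theta)$, and the partial sums are the Bhattacharyya bounds [1] for unbiased estimators. If $\lambda\to0$, then $V_f^*\sim\sigma_*^2$. Otherwise the higher terms can dominate. For $\Sigma=I_d$ and $f(\theta)=\cos(R|\theta|)$, the second term at $\theta=0$ already gives $V_f^*\ge\lambda^2\sigma_*^2/2$.

## 4 Asymptotic Normality

Since $V_f$ is itself band-limited, (3.1) gives an unbiased estimator $\widehat V$ of $V_f(\theta)$.

**Theorem 4.1.** *Let $f\in\mathcal B(\Omega)$ be nonconstant. Then*
$$d_{TV}\Big(\frac{g(\bar x)-f(\theta)}{\sqrt{V_f(\theta)}},\ \mathcal N(0,1)\Big)\le 2\sqrt5\,\omega e^{2\lambda+\omega^2}\frac{V_f^*}{V_f(\theta)},$$
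$$\mathbb E_\theta^{1/2}\big(\widehat V-V_f(\theta)\big)^2\le2\omega e^{2\lambda+2\omega^2}V_f^*.$$
*In particular, suppose that $\mathbf r\to\infty$, $\limsup\lambda/\log\mathbf r<1/4$ and $\liminf V_f(\theta)/V_f^*>0$. Then $(g(\bar x)-f(\theta))/|\widehat V|^{1/2}\Rightarrow\mathcal N(0,1)$.*

**Remark 2.** Normality here does not come from the linear term of the estimator, and the theorem allows $\nabla f(\theta)=0$. It yields the confidence intervals $g(\bar x)\pm z_{\alpha/2}|\widehat V|^{1/2}$.

## 5 Lower Bounds and Efficiency

In this section we assume
$$\mathbf r\to\infty,\qquad \limsup\ \frac{\lambda\log\log\mathbf r}{\log\mathbf r}<\frac12.\tag{5.1}$$
This includes every sequence with $\mathbf r\to\infty$ and $\lambda$ bounded. Infima are over all estimators, which may depend on $f$ and $\Sigma$.

**Theorem 5.1.** *Assume (5.1). Let $f\in\mathcal B(\Omega)$ be nonconstant, and let $\theta_0$ satisfy $\liminf V_f(\theta_0)/V_f^*>0$. Put*
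$$\Theta_0=\{\theta:\|\theta-\theta_0\|_\Omega\le\lambda/\log\mathbf r\}.$$
*Then, for every continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$\liminf\ \inf_T\sup_{\theta\in\Theta_0}\mathbb E_\theta\,\ell\Big(\frac{|T-f(\theta)|}{\sqrt{V_f(\theta_0)}}\Big)\ \ge\ \mathbb E\,\ell\big(|\mathcal N(0,1)|\big).\tag{5.2}$$
*The estimator $g(\bar x)$ attains this bound for bounded $\ell$ and for $\ell(u)=u^2$.*

Take $\ell(u)=u^2$ and choose $\theta_0$ with $V_f(\theta_0)/V_f^*\to1$. Since the sequence of functions $f$ is arbitrary, we obtain a uniform statement with no nondegeneracy condition.

**Corollary 5.2.** *Under (5.1), $\inf_f\mathcal R(f)/V_f^*\to1$, where $f$ ranges over the nonconstant functions in $\mathcal B(\Omega)$.*

**Remark 3.** The corollary evaluates the minimax risk of each individual $f$: it is asymptotic to the supremum of (3.2). The efficiency bounds in [14, 21] use priors on a line segment, which can only detect the first term of that series. Our priors are spread over all of $\Theta_0$, a set that is still small compared with the noise.

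**Remark 4.** The estimator of [21] for a general smooth $f$ is (3.1) applied to a band-limited truncation $f^N$. By the triangle inequality, it is asymptotically minimax for $f$ whenever (5.1) holds and $\|f-f^N\|_\infty^2=o(V^*_{f^N})$.

## 6 Sharpness of the Threshold

**Theorem 6.1.** *Let $\Sigma=I_d$ and let $\Omega$ be the ball of radius $R$. Suppose that $d\to\infty$ and*
$$\liminf\ \frac{\lambda\log\log d}{\log d}>\frac12 .$$
*Then there are nonconstant functions $f\in\mathcal B(\Omega)$ and numbers $c>0$ such that $T=g(\bar x)\mathbf 1\{|\bar x|>c\}$ satisfies*
$$\sup_{\theta\in\mathbb R^d}\mathbb E_\theta(T-f(\theta))^2=o(V_f^*).$$

Together with Corollary 5.2, this proves (1.2).

**Remark 5.** The threshold has the following interpretation. Measure distance in units of the noise radius $\sqrt{d/n}$. A peak of $V_f$ can be as narrow as about $1/\lambda$, and the terms of (3.2) that contribute to it can have degree up to about $\lambda$. Across such a peak, a term of degree $k$ moves $f$ by at most about $\sqrt d\,\lambda^{-k}$ standard deviations of the estimator. Once $\lambda^\lambda$ exceeds $\sqrt d$, the function can be essentially constant on the whole region where its unbiased estimator is noisy.

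## 7 Estimation with Unknown Covariance Matrix

When $d\gtrsim n$, the sample covariance need not be consistent in operator norm. We avoid estimating $\Sigma$ by drawing the imaginary noise in (3.1) from the data, in the spirit of [17, 18]. For $n\ge2$, the Helmert contrasts
$$\beta_j=\frac{x_1+\dots+x_j-jx_{j+1}}{\sqrt{j(j+1)}},\qquad j=1,\dots,n-1,$$
are independent $\mathcal N(0,\Sigma)$ vectors, independent of $\bar x$. Define
$$\widehat g=\frac1{n-1}\sum_{j=1}^{n-1}\operatorname{Re}f\big(\bar x+i\beta_j/\sqrt n\big).$$

**Theorem 7.1.** *For $f\in\mathcal B(\Omega)$, the estimator $\widehat g$ is unbiased, and*
$$\sup_\theta\mathbb E_\theta\big(\widehat g-g(\bar x)\big)^2\le\frac{e^{2\lambda+2\omega^2}}{n-1}\,V_f^*.$$

**Remark 6.** If (5.1) holds and $\mathbf r\le n^C$ for a constant $C$, the right side is $n^{-1+o(1)}V_f^*$. Hence $\widehat g$ attains the bounds of Theorem 5.1 and Corollary 5.2 without knowledge of $\Sigma$.

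## 8 Conclusion and Discussion

For band-limited functions, unbiased estimation remains asymptotically optimal beyond the range in which $\theta$ can be estimated. In the standard model, this holds for all $f$ up to $\lambda\sim\log d/(2\log\log d)$ and no further. By Theorem 4.1, asymptotic normality persists up to a constant multiple of $\log d$, so there is a range of bandwidths in which the estimator is normal but can be far from minimax.

We have not treated the critical case $\lambda\log\log d/\log d\to1/2$. Also, sharpness is proved only for isotropic noise and the ball. For a particular pair $(\Sigma,\Omega)$, minimaxity may persist beyond (5.1).

## 9 Proofs

Except in Section 9.3, we apply the change of variables $x\mapsto\sqrt n\,\Sigma^{-1/2}x$. It preserves $\lambda$, $\omega$ and all risks. The sample mean becomes $X=\theta+Z$, and
$$\|z\|_\Omega\le\omega|z|,\qquad \sigma_*=\|\nabla f\|_\infty.$$
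Gaussian concentration gives, for $c,x\ge0$,
$$M(c):=\mathbb Ee^{c\|Z\|_\Omega}\le e^{c\lambda+c^2\omega^2/2},\qquad \mathbb P(\|Z\|_\Omega>\lambda+x)\le e^{-x^2/2\omega^2}.\tag{9.1}$$

Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$ in $L^2(\gamma)$, and let $\mathcal L=\Delta-y\cdot\nabla$. We use the standard identities
$$\|\Pi_kh\|_{L^2(\gamma)}^2=\frac{|\mathbb ED^kh(Z)|^2}{k!},\qquad\nabla\Pi_k=\Pi_{k-1}\nabla,\qquad\mathcal L\Pi_k=-k\Pi_k.\tag{9.2}$$
We also use the Poincaré inequality $\operatorname{Var}h(Z)\le\mathbb E|\nabla h(Z)|^2$, and the following case of Chatterjee's second order Poincaré inequality [6, Theorem 2.2]:
$$d_{TV}\Big(\frac{h(Z)-\mathbb Eh(Z)}{\sqrt{\operatorname{Var}h(Z)}},\ \mathcal N(0,1)\Big)\le\frac{2\sqrt5\,\|\nabla h\|_\infty\sup_y\|\nabla^2h(y)\|_{op}}{\operatorname{Var}h(Z)}.\tag{9.3}$$

### 9.1 Proofs of Theorems 3.1, 4.1 and 7.1

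By (2.1) and (9.1), $g$ is bounded with spectrum in $\Omega$. It is real because $Z$ is symmetric. Let $Z'$ be an independent copy of $Z$. The law of $Z'+iZ$ is invariant under multiplication by $e^{i\varphi}$, so the mean value property gives
$$\mathbb Eg(\theta+Z')=\mathbb Ef(\theta+Z'+iZ)=f(\theta).$$
Uniqueness follows from completeness. Formula (3.2) is (9.2) applied to $g(\theta+\cdot)$. The identity $V_f(\theta)=\mathbb Eg^2(\theta+Z)-f^2(\theta)$ shows that $V_f\in\mathcal B(2\Omega)$.

Applying (2.1) to $f$, $\nabla f$ and $\nabla g$ gives $\sigma_*\le\omega\|f\|_\infty$ and
$$\|\nabla g\|_\infty\le M(1)\sigma_*,\qquad\sup_y\|\nabla^2g(y)\|_{op}\le\omega M(1)\sigma_*.\tag{9.4}$$
Now (3.3) follows from (3.2) and the Poincaré inequality. This proves Theorem 3.1.

The first bound of Theorem 4.1 follows from (9.3) and (9.4). The second is (3.3) applied to $V_f\in\mathcal B(2\Omega)$. Under the stated conditions $\omega e^{2\lambda}=\lambda\mathbf r^{-1/2}e^{2\lambda}\to0$, so Slutsky's theorem gives the last claim.

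Finally, given $X$, the estimator $\widehat g$ is an average of $n-1$ independent copies of $\operatorname{Re}f(X+iZ)$. Each has mean $g(X)$. By the Poincaré inequality and (2.1), each has variance at most $M(2)\sigma_*^2$. This proves Theorem 7.1. ∎

### 9.2 Proof of Theorem 5.1

Translate and rescale $f$ so that $\theta_0=0$ and $V_f(0)=1$. Then $\sigma_*^2\le V_f^*=O(1)$. By (2.1),
$$|V_f(\theta)-1|\le2V_f^*\|\theta\|_\Omega.\tag{9.5}$$
Hence $V_f\to1$ uniformly on $\Theta_0$. With Theorem 4.1, this proves the assertion about $g(\bar x)$. It remains to prove (5.2).

**Choice of parameters.** Dilating $\Omega$ enlarges $\mathcal B(\Omega)$ and changes none of $\mathbf r$, $g$, $V_f$ and $\Theta_0$. We may therefore assume that $\lambda=a\log\mathbf r/\log\log\mathbf r$ for a fixed $a\in(0,1/2)$. Then $\lambda\to\infty$, $\omega=\mathbf r^{-1/2+o(1)}$, and $M(c)=\mathbf r^{o(1)}$ for each fixed $c$.

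Fix $\delta\in(0,1)$ such that $\kappa:=1/2-(1+\delta)a>0$, and put
$$K=\lceil(1+\delta)\lambda\rceil,\quad b=\frac1{2\log\mathbf r},\quad s=\sqrt{1+b^2},\quad\rho=\frac bs,\quad\tau_1=\log\frac1\rho .$$
Then $b\lambda\to0$, $\tau_1\sim\log\log\mathbf r$, and
$$\omega e^{K\tau_1}=\mathbf r^{-\kappa+o(1)}.\tag{9.6}$$

**The score.** Let $\mu=\mathbb Eg(sZ)$ and $G(y)=g(sy)-\mu$. For real $x$, the law of total variance gives
$$\operatorname{Var}g\big(\sqrt{1+x^2}\,Z\big)=\mathbb EV_f(xZ)+\operatorname{Var}f(xZ),\qquad \operatorname{Var}f(xZ)\le x^2V_f^*.\tag{9.7}$$
Taking $x=b$ and using (9.5), we get $\mathbb EG(Z)^2\to1$. By (9.3) and (9.4), $G(Z)\Rightarrow\mathcal N(0,1)$.

The first lemma says that degrees above $K$ are negligible.

**Lemma 1.** *The polynomial $H=\sum_{k=1}^K\Pi_kG$ satisfies $\|G-H\|_{L^2(\gamma)}\to0$.*

**The priors.** We will take $\theta=b\eta$ with $\eta$ random, so that
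$$Y:=X/s=\rho\eta+\sqrt{1-\rho^2}\,Z.$$
We want $Y$ to have $\gamma$-density approximately proportional to $e^{tH}$. This requires running the Ornstein–Uhlenbeck semigroup backwards for time $\tau_1$ while preserving positivity. We do so approximately, on the logarithmic scale. Let $D=\{y\in\mathbb R^d:\|y\|_\Omega\le4\lambda\}$.

**Lemma 2.** *For each fixed $t\in\mathbb R$ there is a real function $U_t(\tau,y)$, smooth in $\tau$ and polynomial in $y$, such that $U_t(0,\cdot)=tH$ and, uniformly on $[0,\tau_1]\times D$,*
$$\omega|\nabla U_t|+\|\nabla^2U_t\|_{op}+\big|\partial_\tau U_t+\mathcal LU_t+|\nabla U_t|^2\big|\le\mathbf r^{-\kappa+o(1)}.$$

Define the probability measure
$$\pi_t(d\eta)\propto e^{U_t(\tau_1,\eta)}\,\mathbf 1\{\|\eta\|_\Omega\le2\lambda\}\,\gamma(d\eta).$$
Let $\mathbb P_t$ be the joint law of $\eta\sim\pi_t$, $\theta=b\eta$ and the data. Note that $\theta\in\Theta_0$ almost surely.

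**Lemma 3.** *Let $q_t$ be the $\gamma$-density of $Y$ under $\mathbb P_t$. For each fixed $t$, we have $q_t-e^{tH-t^2/2}\to0$ in $\gamma$-probability.*

In particular, $q_0\to1$ in $L^1(\gamma)$. The remaining data are independent of $(\theta,Y)$, with a law that does not depend on $t$. By Lemmas 1 and 3, the log-likelihood ratio of the data therefore satisfies
$$\log\frac{q_t}{q_0}(Y)=tG(Y)-\frac{t^2}2+o_{\mathbb P_0}(1),\qquad G(Y)\Rightarrow\mathcal N(0,1)\ \text{ under }\mathbb P_0.\tag{9.8}$$
By Le Cam's third lemma, $G(Y)\Rightarrow\mathcal N(t,1)$ under $\mathbb P_t$.

**The value of $f$ under the priors.** By Lemma 2, $\pi_t$ has a Lebesgue density $e^{-\Phi}$ on a convex set, with $\nabla^2\Phi\succeq I/2$ eventually. For such a measure, the Brascamp–Lieb inequality [3] gives $\operatorname{Var}h\le2\mathbb E|\nabla h|^2$. Hence
$$\operatorname{Var}_tf(\theta)\le2b^2V_f^*\to0.$$
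By unbiasedness, $G(Y)=g(X)-\mu$ has $\mathbb P_t$-mean $\mathbb E_tf(\theta)-\mu$ and variance at most $V_f^*+o(1)$. A tight sequence with bounded variances has bounded means, by Chebyshev's inequality, and so is uniformly integrable. Thus $\mathbb E_tG(Y)\to t$, and
$$f(\theta)-\mu\to t\quad\text{in }\mathbb P_t\text{-probability}.\tag{9.9}$$

**Conclusion.** By monotone convergence, it suffices to treat losses of the form $\ell(u\wedge C)$. These are bounded and uniformly continuous. For any sequence of estimators $T$ and any fixed $t$, (9.9) then gives
$$\sup_{\theta\in\Theta_0}\mathbb E_\theta\ell(|T-f(\theta)|)\ge\mathbb E_t\,\ell(|T-\mu-t|)-o(1).$$
The Hájek–Le Cam theorem [19, Theorem 3.11.5] states that under (9.8), every sequence of statistics $S$ satisfies
$$\sup_{I\subset\mathbb R\text{ finite}}\ \liminf\ \max_{t\in I}\mathbb E_t\,\ell(|S-t|)\ge\mathbb E\,\ell(|\mathcal N(0,1)|).$$
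Taking $S=T-\mu$ proves (5.2). ∎

### 9.3 Proof of Theorem 6.1

Rescale so that the sample mean is $X=\theta+\xi$ with $\xi\sim\mathcal N(0,I_d/d)$. Then $\Omega$ is the ball of radius $\lambda$. Fix $a$, $\delta\in(0,1)$ and an integer $p$ such that
$$(1-\delta)a>\tfrac12,\qquad(1+\delta)a<\liminf\frac{\lambda\log\log d}{\log d},\qquad2\delta(p-1)\ge4.$$
Let $k\sim a\log d/\log\log d$ be even. Then $k^k=d^{a+o(1)}$, $e^k=d^{o(1)}$, and $(1+\delta)k\le\lambda$ eventually. Constants $C$ depend only on $\delta$ and $p$.

We build $g$ from a radial factor and a homogeneous polynomial.

**Lemma 4.** *There is an entire function $\psi$, real on $\mathbb R$, with $\psi(0)=1$ and $|\psi(v)|\le e^{(1+\delta)k\sqrt{|v|}}$ on $\mathbb C$, such that*
$$|\psi(v)|+k^{-2}|\psi'(v)|\le C(1+k^2v)^{-p}(1+v)^{-k/2}\qquad\text{for real }v\ge-\frac1{4k^2}.\tag{9.10}$$

**The polynomial.** Let $m=\lfloor d/k\rfloor$. There is a $k$-linear form $A$ on $(\mathbb R^m)^k$ with coefficients $\pm1$ and operator norm $\|A\|\le C\sqrt{kd}$. This is the Kahane–Salem–Zygmund argument [11]. For independent random signs and fixed unit vectors, Hoeffding's inequality gives $\mathbb P(|A(u_1,\dots,u_k)|>x)\le2e^{-x^2/2}$. The norm is at most twice the maximum over a product of $1/(2k)$-nets, which has at most $(5k)^d$ points. A union bound gives the claim.

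Let $x^{(1)},\dots,x^{(k)}$ be disjoint blocks of $m$ coordinates of $x$, and put $Q(x)=k^{k/2}A(x^{(1)},\dots,x^{(k)})$. By the arithmetic–geometric mean inequality,
$$|Q(x)|\le\|A\|\,|x|^k,\qquad|\nabla Q(x)|\le2k\|A\|\,|x|^{k-1}.$$
Also, $\mathbb EQ(\xi)^2=(km/d)^k\to1$.

**The function.** Define
$$g(x)=Q(x)\,\psi(x\cdot x-1),\qquad f(\theta)=\mathbb Eg(\theta+\xi).$$
Write $v=|x|^2-1$. For $v\ge0$, (9.10) gives
$$|g(x)|\le C\sqrt{kd},\qquad|\nabla g(x)|\le Ck^3\sqrt d\,(1+k^2v)^{1-p}.\tag{9.11}$$
For $-1\le v\le0$, the growth bound and Cauchy's estimate give $|\psi(v)|,|\psi'(v)|\le e^{3k}$. Hence
$$\|g\|_\infty+\|\nabla g\|_\infty\le d^{1/2+o(1)}.\tag{9.12}$$
By Theorem 2.1, $g$ and $f$ have spectrum in the ball of radius $(1+\delta)k$. So $f\in\mathcal B(\Omega)$, and by uniqueness $g(X)$ is its estimator (3.1).

**The variance at the origin.** The function $f$ changes sign when any one block does. Therefore all its Taylor coefficients at 0 of degree less than $k$ vanish. In particular $f(0)=0$. Since $|\xi|$ and $\xi/|\xi|$ are independent,
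$$V_f(0)=\mathbb EQ(\xi)^2\ \frac{\mathbb E\big[|\xi|^{2k}\psi(|\xi|^2-1)^2\big]}{\mathbb E|\xi|^{2k}}.$$
The denominator is $\prod_{j<k}(1+2j/d)\to1$. The event $\big||\xi|^2-1\big|\le d^{-1/3}$ has probability tending to one. On it, the variable in the numerator tends to 1 uniformly, because $|\psi'|\le Ck^2$ there. Hence $\liminf V_f^*\ge1$.

**The improved estimator.** Put $v_0=k^{-2+2\delta}$ and
$$T=g(X)\,\mathbf 1\{|X|^2-1>3v_0\}.$$
We have $|X|^2-1=|\theta|^2+2\theta\cdot\xi+(|\xi|^2-1)$. For $|\theta|\le1$, Gaussian and chi-square tail bounds show that this differs from $|\theta|^2$ by $v_0$ or more with probability at most $4e^{-dv_0^2/C}$. This is smaller than every power of $1/d$. By (9.12), events of such probability contribute $o(1)$ to all expectations below, and we call them negligible. For $|\theta|>1$ we use that $|X|^2$ is stochastically increasing in $|\theta|$.

If $|\theta|^2\ge2v_0$, then $|X|^2-1\ge v_0$ outside a negligible event. There $|\nabla g(X)|\le C\sqrt d/k$, by (9.11) and the choice of $p$. The Poincaré inequality gives
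$$\sup_{|\theta|^2\ge2v_0}V_f(\theta)\le\sup_{|\theta|^2\ge2v_0}d^{-1}\mathbb E_\theta|\nabla g(X)|^2\to0.\tag{9.13}$$
Next, $f$ vanishes to order $k$ at 0 and has bandwidth at most $2k$. By Taylor's formula and (2.1),
$$\sup_{|\theta|^2\le4v_0}|f(\theta)|\le\|g\|_\infty\frac{(4k\sqrt{v_0})^k}{k!}\le d^{1/2-(1-\delta)a+o(1)}\to0.\tag{9.14}$$

There are now three cases.

- If $|\theta|^2\le2v_0$, then $T=0$ outside a negligible event, and (9.14) applies.
- If $2v_0\le|\theta|^2\le4v_0$, then $(T-f(\theta))^2\le(g(X)-f(\theta))^2+f(\theta)^2$, and both (9.13) and (9.14) apply.
- If $|\theta|^2\ge4v_0$, then $T=g(X)$ outside a negligible event, and (9.13) applies.

So the maximal risk of $T$ tends to zero, while $\liminf V_f^*\ge1$. ∎

### 9.4 Proof of Technical Lemmas

**Proof of Lemma 1.** For $k>K$, consider the even, entire, tensor-valued function
$$\Phi_k(z)=\frac{\mathbb ED^kf(zZ)}{\sqrt{k!\,V_f^*}},\qquad z=x+iy\in\mathbb C.$$
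Put $m=k-1$, so that $m\ge(1+\delta)\lambda$. For real $x$ we have $\mathbb ED^kg(\sqrt{1+x^2}\,Z)=\mathbb ED^kf(xZ)$. Thus (9.2) and (9.7) give
$$\|\Pi_kG\|^2_{L^2(\gamma)}=V_f^*s^{2k}|\Phi_k(b)|^2,\qquad|\Phi_k(x)|\le(1+x^2)^{-m/2}.$$
By (3.2), $\|D^kf\|_\infty^2\le k!\,V_f^*$. Hence $|\Phi_k(x+iy)|\le M(|y|)$ by (2.1).

The function $\Phi_k(z)\big((z+i)/(z+i\lambda)\big)^m$ is holomorphic and bounded on the strip $0\le y\le\lambda$. Its norm is at most $\lambda^{-m}$ on the lower edge. On the upper edge it is at most $M(\lambda)\le e^{\lambda^2(1+\omega^2/2)}$. By the three lines theorem, for $|z|=\delta$ and $y\ge0$,
$$\begin{aligned}\frac1m\log|\Phi_k(z)|&\le\log\frac{|z+i\lambda|}{\lambda}+\frac{y\log\lambda}\lambda+\frac{\lambda y}m\Big(1+\frac{\omega^2}2\Big)-\log|z+i|\\&\le\frac y{1+\delta}-\frac12\log(1+2y+\delta^2)+o(1),\end{aligned}$$
uniformly in $k>K$.

The main term is convex in $y\in[0,\delta]$. Its endpoint values are $-\frac12\log(1+\delta^2)$ and $\frac\delta{1+\delta}-\log(1+\delta)$, and both are negative. Since $\Phi_k$ is even, eventually $|\Phi_k|\le e^{-cm}$ on the whole circle $|z|=\delta$, where $c=c(\delta)>0$. By the maximum principle, the same bound holds at $z=b$. Since $s\to1$ and $K\to\infty$,
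$$\|G-H\|^2_{L^2(\gamma)}\le V_f^*\sum_{k>K}s^{2k}e^{-2c(k-1)}\to0.\qquad∎$$

**Proof of Lemma 2.** For a scalar or vector-valued entire function $h$ and an integer $j\ge1$, put
$$N_j(h)=\sup_{z\in\mathbb C^d}|h(z)|e^{-2j\|z\|_\Omega}.$$
These norms are finite on polynomials, and they satisfy
$$N_{i+j}(h\cdot h')\le N_i(h)N_j(h'),\qquad N_j(\nabla h)\le2ej\omega N_j(h),\qquad N_j(\Pi_kh)\le M(3j)N_j(h),\tag{9.15}$$
where $h$ is scalar in the second inequality.

The first inequality is immediate. The second is Cauchy's estimate on a circle of radius $1/(2j\omega)$ in an arbitrary complex unit direction. For the third, consider
$$w\mapsto\mathbb Eh\big(wz+\sqrt{1-w^2}\,Z\big).$$
By symmetry of $Z$, this does not depend on the choice of square root, and it is entire. By Mehler's formula and analytic continuation in $z$, its $k$-th Taylor coefficient is $\Pi_kh(z)$. On $|w|=1$ it is bounded by $N_j(h)e^{2j\|z\|_\Omega}M(2\sqrt2j)$, so Cauchy's estimate applies.

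Combining (9.15) with (9.2), for each fixed $j$ and any numbers $c_k$ we have
$$N_j\Big(\nabla\sum_{k\le jK}c_k\Pi_kh\Big)\le\mathbf r^{o(1)}\max_k|c_k|\ N_j(\nabla h).\tag{9.16}$$
Also $N_1(\nabla G)\le sM(1)\sigma_*\le\mathbf r^{o(1)}$, by (2.1), (9.4) and $s\le2$.

On polynomials, put $e^{-\tau\mathcal L}=\sum_ke^{k\tau}\Pi_k$. Define $u_1(\tau)=e^{-\tau\mathcal L}H$ and, for $j\ge2$,
$$S_j=\sum_{i=1}^{j-1}\nabla u_i\cdot\nabla u_{j-i},\qquad u_j(\tau)=-\int_0^\tau e^{-(\tau-\tau')\mathcal L}S_j(\tau')\,d\tau'.$$
Then $S_j$ and $u_j$ have degree at most $jK$, and $\partial_\tau u_j+\mathcal Lu_j+S_j=0$, with $S_1=0$. We claim that for each fixed $j$, uniformly in $\tau\le\tau_1$,
$$N_j(\nabla u_j(\tau))\le\mathbf r^{o(1)}\omega^{j-1}e^{jK\tau}.\tag{9.17}$$
For $j=1$ this is (9.16). If it holds for smaller indices, then (9.15) gives $N_j(\nabla S_j(\tau'))\le\mathbf r^{o(1)}\omega^{j-1}e^{jK\tau'}$. By (9.16), applying $e^{-(\tau-\tau')\mathcal L}$ costs a factor $\mathbf r^{o(1)}e^{jK(\tau-\tau')}$. Integrating costs a factor $\tau_1=\mathbf r^{o(1)}$. This proves (9.17).

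On $D$, the weight $e^{2j\|y\|_\Omega}$ is $\mathbf r^{o(1)}$. Use (9.6) and (9.17), and apply the second inequality of (9.15) to the directional derivatives of $u_j$. This gives
$$\omega|\nabla u_j|+\|\nabla^2u_j\|_{op}\le\mathbf r^{-j\kappa+o(1)}\qquad\text{on }[0,\tau_1]\times D.$$
Fix an integer $J\ge1/\kappa$ and put $U_t=\sum_{j\le J}t^ju_j$. The bounds on $\nabla U_t$ and $\nabla^2U_t$ follow. Finally,
$$\partial_\tau U_t+\mathcal LU_t+|\nabla U_t|^2=\sum_{i,j\le J,\ i+j>J}t^{i+j}\,\nabla u_i\cdot\nabla u_j ,$$
and on $[0,\tau_1]\times D$ this is at most $\omega^{-2}\mathbf r^{-(J+1)\kappa+o(1)}\le\mathbf r^{-\kappa+o(1)}$ in absolute value. ∎

**Proof of Lemma 3.** Write $U=U_t$.

*Step 1: the functions $e^{tH}\mathbf 1_D$ are uniformly integrable under $\gamma$.* In this step $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. Put $\widetilde H=\sum_{k=1}^Kk^{-1}\Pi_kG$ and $\Gamma=\nabla H\cdot\nabla\widetilde H$. Since $H=-\mathcal L\widetilde H$, integration by parts gives, for integers $p\ge1$,
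$$\mathbb EH^{2p}=(2p-1)\mathbb E[\Gamma H^{2p-2}].$$
Hence $\mathbb E\Gamma=\mathbb EH^2\to1$, and $\|H\|_{2p}^2\le2p\|\Gamma\|_p$ by Hölder's inequality.

By (9.15) and (9.16), $N_2(\nabla\Gamma)\le\mathbf r^{-1/2+o(1)}$. Pisier's inequality [16] states that $\|\Gamma-\mathbb E\Gamma\|_p\le C\sqrt p\,\|\nabla\Gamma\|_p$ with an absolute constant $C$. Uniformly in $p\le\sqrt{\mathbf r}$, this gives
$$\|\Gamma-\mathbb E\Gamma\|_p\le\mathbf r^{-1/4+o(1)}M(4p)^{1/p}\le\mathbf r^{-1/4+o(1)}e^{4\lambda+8p\omega^2}\to0.$$
So eventually $\|H\|_{2p}^2\le4p$ for these $p$. By Markov's inequality, $\gamma(|H|>x)\le Ce^{-cx^2}$ for $0\le x\le\mathbf r^{1/4}$.

For larger $x$, note that $H$ is $\mathbf r^{o(1)}$-Lipschitz on the convex set $D$, by (9.16). Extend $H|_D$ to $\mathbb R^d$ with the same Lipschitz constant. The extension has bounded median, because $\gamma(D)\to1$ and $\mathbb EH^2\to1$. Gaussian concentration then gives $\gamma(D\cap\{|H|>x\})\le2e^{-x^{3/2}}$ for $x\ge\mathbf r^{1/4}$.

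These two tail bounds prove uniform integrability. Since $H(Z)\Rightarrow\mathcal N(0,1)$, it follows that
$$\int_De^{tH}d\gamma\to e^{t^2/2}.\tag{9.18}$$

*Step 2: a path representation.* Let $(Y_\tau)_{0\le\tau\le\tau_1}$ be the stationary solution of $dY_\tau=-Y_\tau\,d\tau+\sqrt2\,dB_\tau$. This process is reversible. Hence, given $Y_{\tau_1}=\eta$, the vector $Y_0$ has the law of $\rho\eta+\sqrt{1-\rho^2}\,Z$. It follows that $q_t=w/\int w\,d\gamma$, where
$$w(y)=\mathbb E\big[e^{U(\tau_1,Y_{\tau_1})}\mathbf 1\{\|Y_{\tau_1}\|_\Omega\le2\lambda\}\ \big|\ Y_0=y\big].$$

Write $Y_\tau=e^{-\tau}Y_0+\Xi_\tau$. Then $\Xi_\tau=e^{-\tau}W(e^{2\tau}-1)$ for a standard Brownian motion $W$ independent of $Y_0$. On any time interval of length $\log(6/5)$, Brownian scaling shows that $\sup\|\Xi_\tau\|_\Omega$ is stochastically at most $\frac65\sup_{u\le1}\|W(u)\|_\Omega$. Lévy's inequality and (9.1) therefore give
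$$\mathbb P\Big(\sup_{\tau\le\tau_1}\|\Xi_\tau\|_\Omega>\tfrac32\lambda\Big)\le C\tau_1\,\mathbb P\big(\|Z\|_\Omega>\tfrac54\lambda\big)\le C\tau_1e^{-\mathbf r/32}\to0.\tag{9.19}$$

Define
$$\mathcal A=\Big\{\|Y_{\tau_1}\|_\Omega\le2\lambda,\ \sup_{\tau\le\tau_1}\|Y_\tau\|_\Omega<4\lambda\Big\},\qquad w_{\mathcal A}(y)=\mathbb E\big[e^{U(\tau_1,Y_{\tau_1})}\mathbf 1_{\mathcal A}\mid Y_0=y\big].$$
Apply (9.19) to the reversed process. It shows that $\mathbb P(\mathcal A\mid Y_{\tau_1}=\eta)\to1$ uniformly over $\|\eta\|_\Omega\le2\lambda$. Therefore
$$w_{\mathcal A}\le w,\qquad\int w\,d\gamma=(1+o(1))\int w_{\mathcal A}\,d\gamma.\tag{9.20}$$

*Step 3: change of measure.* Start the process at $y$. Let $\tau_D$ be the first time that $\|Y_\tau\|_\Omega\ge4\lambda$, capped at $\tau_1$. Define a probability measure $\mathbb Q_y$ by the density
$$\mathcal M=\exp\Big(\sqrt2\int_0^{\tau_D}\nabla U\cdot dB-\int_0^{\tau_D}|\nabla U|^2d\tau\Big),$$
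where the integrands are evaluated at $(\tau,Y_\tau)$ and are bounded. On $\mathcal A$, Itô's formula gives
$$U(\tau_1,Y_{\tau_1})=tH(y)+\log\mathcal M+\int_0^{\tau_1}\big(\partial_\tau U+\mathcal LU+|\nabla U|^2\big)d\tau .$$
By Lemma 2, the last integral is uniformly $o(1)$. Thus, uniformly in $y$,
$$w_{\mathcal A}(y)=e^{tH(y)+o(1)}\,\mathbf 1_D(y)\,\mathbb Q_y(\mathcal A).\tag{9.21}$$

By Girsanov's theorem, under $\mathbb Q_y$ the process has the additional drift $2\nabla U\,\mathbf 1\{\tau<\tau_D\}$. By Lemma 2, this drift has $\|\cdot\|_\Omega$-norm $o(1)$. Hence
$$\sup_{\tau\le\tau_1}\|Y_\tau-e^{-\tau}y-\Xi'_\tau\|_\Omega=o(1),$$
where the law of $\Xi'$ under $\mathbb Q_y$ is that of $\Xi$. Since $e^{-\tau_1}=\rho\to0$, (9.19) gives $\mathbb Q_y(\mathcal A)\to1$ uniformly over $\|y\|_\Omega\le2\lambda$. This set has $\gamma$-measure tending to one.

By (9.21) and Step 1, $w_{\mathcal A}-e^{tH}\mathbf 1_D\to0$ in $L^1(\gamma)$. By (9.18) and (9.20), the same holds with $w$ in place of $w_{\mathcal A}$, and $\int w\,d\gamma\to e^{t^2/2}$. The lemma follows. ∎

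**Proof of Lemma 4.** We use the classical device of placing zeros at the quantiles of a measure with a prescribed logarithmic potential. Let $\nu(x)=\frac k\pi(x-\arctan x)$ for $x\ge0$, and let $\chi$ be its inverse function. Define
$$P(z)=\prod_{j\ge1}\Big(1-\frac{z^2}{\chi(j)^2}\Big).$$
Since $\chi(j)\ge\pi j/k$, comparison with the product for $\sinh$ gives $|P(z)|\le e^{k|z|}$.

Fix $x>0$ and put $h(u)=\log|1-x^2/\chi(u)^2|$. We have $\int_0^\infty\log|1-x^2/y^2|\,dy=0$. Together with Poisson's formula for the half-plane, this gives
$$\int_0^\infty h(u)\,du=\frac k\pi\int_0^\infty\log\Big|1-\frac{x^2}{y^2}\Big|\Big(1-\frac1{1+y^2}\Big)dy=-\frac k2\log(1+x^2).$$

Let $u_0=\nu(x)$ and $j_0=\lfloor u_0\rfloor$. The function $h$ decreases on $(0,u_0)$ and increases on $(u_0,\infty)$. Hence $h(j)\le\int_{j-1}^jh$ for $1\le j\le j_0$, and $h(j)\le\int_j^{j+1}h$ for $j>j_0$. Summing over $j$,
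$$\log|P(x)|\le-\frac k2\log(1+x^2)-\int_{j_0}^{j_0+1}h(u)\,du.$$
Since $\nu'\le k/\pi$, we have $|\chi(u)-x|\ge\pi|u-u_0|/k$. For $|u-u_0|\le1$, it follows that
$$e^{h(u)}\ge\frac{|\chi(u)-x|}{x+|\chi(u)-x|}\ge\frac{|u-u_0|}{1+kx}.$$
Therefore $|P(x)|\le2e(1+k|x|)(1+x^2)^{-k/2}$ on $\mathbb R$.

With $\operatorname{sinc}z=(\sin z)/z$, define the entire function $\psi$ by
$$\psi(z^2)=P(z)\,\operatorname{sinc}^{2p+1}\Big(\frac{\delta kz}{2p+1}\Big).$$
Then $\psi(0)=1$, and the growth bound holds. The function $\psi(z^2)(1+k^2z^2)^p(1+z^2)^{k/2}$ is entire of exponential type at most $2k$, and it is bounded by $C$ on $\mathbb R$. By Theorem 2.1, it is bounded by $Ce^{2k|\operatorname{Im}z|}$ on $\mathbb C$.

Let $v\ge-1/(4k^2)$, and let $v'=z^2$ satisfy $|v'-v|\le1/(4k^2)$. Then $(\operatorname{Im}z)^2\le\operatorname{dist}(v',[0,\infty))\le k^{-2}$. Also,
$$|1+k^2v'|\ge\tfrac23(1+k^2v),\qquad|1+v'|\ge\Big(1-\frac1{3k^2}\Big)(1+v).$$
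Hence $|\psi(v')|\le C(1+k^2v)^{-p}(1+v)^{-k/2}$ on this disc. Cauchy's estimate now gives (9.10). ∎
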